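\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\mathrm{c.c.}}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp worst-case bounds on the region of attraction\\ of limit-cycle-based formation control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the limit-cycle-based controller of Wang, Xia, Sun, Fan and Xie, which is designed to bring $N$ double integrators into a general formation around a target. We show that the formation is locally exponentially stable for all gains. Its attraction radius is at least of order $\Lambda^{-1/2}$, where $\Lambda\ge1$ is the larger of the radial and spacing gains. This order cannot be improved. For every $N\ge2$ and every spacing pattern, there are arbitrarily large gains and an angular velocity $\Omega$ of order $\Lambda^{1/2}$ for which a spacing error $O(\Lambda^{-1/2})$ prevents convergence, although all radii and velocities are initially exact. This holds for arbitrary radii when the exponent of the controller is $\sigma=-1$, and for equal radii when $\sigma>-5/2$. Two more results are proved for $\sigma=-1$ and even $N$. For suitable large gains and $\Omega$ of order $\Lambda^{1/2}$, an exponentially stable oscillation lies within $O(\Lambda^{-1/4})$ of the formation. For fixed $\Omega$ with $|2\Omega-1|<2\sqrt2$, and spacing gain at most the radial gain, the worst-case attraction radius has exact order $\Lambda^{-1/4}$.
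\end{abstract}

\section{Introduction}

Teams of mobile robots are often asked to surround an object in order to monitor or escort it, and distributed laws for such tasks form a large part of formation control \cite{Oh}. To use such a law, one needs to know that the formation is stable and also how large an error the law can correct.

Circle formations with prescribed spacings were obtained for kinematic agents on a circle in \cite{WXC}, and in the plane, by means of a limit-cycle oscillator, in \cite{WX}. Wang, Xia, Sun, Fan and Xie \cite{W18} carried the design over to double integrators and to \emph{general formations}, in which both radii and spacings may be unequal. They classified the equilibria and proved local stability for a single agent, leaving the convergence of the coupled system open. The sequel \cite{W20} analyzes convergence for agents evenly spaced on one circle, and \cite{W19} treats general formations of single integrators under a different law. We know of no published estimate of the region of attraction for the controller of \cite{W18}. For other systems, it is known that high gain can make a region of attraction vanish \cite{KM}, and that attracting rotations can obstruct almost global consensus on spheres \cite{ST}.

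This paper determines how far the local result of \cite{W18} extends at high gain. Let $\mu$ and $\lambda_1$ be the radial and spacing gains, $\Lambda=\max\{\mu,\lambda_1\}$, $\sigma$ the exponent of the radial feedback, and $\Omega$ the desired angular velocity.
\begin{itemize}
\item Every admissible formation is locally exponentially stable, with attraction radius at least $c\Lambda^{-1/2}$ for $\Lambda\ge1$ (Theorem \ref{th:inner}).
\item This order is attained for every $N\ge2$ and every spacing pattern, with suitable gains and $\Omega$ of order $\Lambda^{1/2}$. Here either $\sigma=-1$, or $\sigma>-5/2$ and the radii are equal (Theorem \ref{th:sharp}).
\item For $\sigma=-1$, even $N$, and suitable large gains and $\Omega$, an open set of initial states is attracted to an oscillation of size $O(\Lambda^{-1/4})$ (Theorem \ref{th:attr}).
\item For $\sigma=-1$, even $N$, and fixed $\Omega$ with $|2\Omega-1|<2\sqrt2$, the smallest attraction radius over $\lambda_1\le\mu$ has exact order $\mu^{-1/4}$ (Theorem \ref{th:fixed}). This covers the three formations simulated in \cite{W18}.
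\end{itemize}
In all the motions we construct, the agents keep their cyclic order and stay close to their prescribed circles. No collision occurs, and reshaping the radial feedback away from those circles would not remove the motions.

The key observation is that the layout part of the controller is a nonconservative force. A spacing oscillation and a common radial oscillation can therefore amplify each other at resonance, although both are linearly damped. Amplitude equations of this kind are known from the explosive instability of plasma waves \cite{CRS}. An excitation threshold followed by self-sustained vibration also occurs in driven resonators \cite{DDC}. Our contribution is to find this mechanism in the formation controller and to show that it matches the Lyapunov estimates.

Section \ref{se:problem} recalls the controller and defines the attraction radius. Section \ref{se:main} contains the results and proofs, Section \ref{se:ex} applies them to the examples of \cite{W18}, and Section \ref{se:con} concludes.

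\section{Problem formulation}\label{se:problem}

Identify the plane with $\mathbb C$, with imaginary unit $\jj$. There are $N\ge2$ agents $\ddot p_i=u_i$ and a target $\ddot p_0=a_0$. Write $\bar p_i=p_i-p_0=\rho_ie^{\jj\alpha_i}$. The agents are labeled counterclockwise, and $i^\pm=i\pm1$ modulo $N$. The angular distance $\hat\alpha_i$ from agent $i$ to agent $i^+$ is followed continuously in time, so that $\sum_i\hat\alpha_i=2\pi$.

An \emph{admissible formation} consists of radii $R_i>0$, spacings $d_i>0$ with $\sum_id_i=2\pi$, and an angular velocity $\Omega\in\mathbb R$. The controller of \cite{W18} is
\begin{equation}\label{eq:law}
\begin{aligned}
u_i&=\big(E_i+\jj(\Omega+f_i)\big)\bar p_i+(\jj-1)\dot{\bar p}_i+a_0,\\
E_i&=-\mu(\rho_i-R_i)\rho_i^\sigma-\Omega(\Omega-1),\\
f_i&=\frac{d_{i^-}(\lambda_1\hat\alpha_i+\lambda_2\dot{\hat\alpha}_i)-d_i(\lambda_1\hat\alpha_{i^-}+\lambda_2\dot{\hat\alpha}_{i^-})}{d_i+d_{i^-}},
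\end{aligned}
\end{equation}
where $\mu,\lambda_1,\lambda_2>0$ and $\sigma\in\mathbb R$. We use the errors
\[
x_i=\ln(\rho_i/R_i),\qquad \theta_i=\alpha_i-\Omega t-\sum_{l<i}d_l,\qquad s=\dot x,\qquad \nu=\dot\theta .
\]
Then $\hat\alpha_i-d_i=\theta_{i^+}-\theta_i$. The state is $Z=(x,s,\theta,\nu)$, with $\theta$ taken modulo multiples of the all-one vector $\one$. The desired formation is $Z=0$, and a periodic $Z(t)$ describes a motion that is periodic up to rotation about the target.

\begin{definition}[Attraction radius]
Let $\Lambda=\max\{\mu,\lambda_1\}$ and
\[
|Z|=\max_i\big\{|x_i|,\ |\hat\alpha_i-d_i|,\ \Lambda^{-1/2}|s_i|,\ \Lambda^{-1/2}|\nu_i|\big\}.
\]
The attraction radius $r^*$ is the supremum of all $r$ such that every solution with $|Z(0)|<r$ exists for all $t\ge0$ and tends to $0$.
\end{definition}

Velocities are divided by $\Lambda^{1/2}$ because this is the frequency scale set by the gains. The upper bound on $r^*$ in Theorem \ref{th:sharp} does not depend on this choice, since its initial velocity errors vanish. Note that $|Z|<\min_id_i$ places the agents on distinct rays in the correct order.

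\section{Main results}\label{se:main}

We first give a region of guaranteed convergence and then construct the motions that limit it. Products and functions of vectors are taken entrywise, and $\cc$ denotes the complex conjugate of the preceding oscillating terms.

\subsection{Analysis of convergence}

Put $\beta=2\Omega-1$, $\mu_i=\mu R_i^{\sigma+1}$, $g(x)=(e^x-1)e^{\sigma x}$, and
\[
(M\theta)_i=\theta_i-\frac{d_{i^-}\theta_{i^+}+d_i\theta_{i^-}}{d_i+d_{i^-}} .
\]
Substituting $\dot{\bar p}_i/\bar p_i=s_i+\jj(\Omega+\nu_i)$ into (\ref{eq:law}) gives the closed loop
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot s_i&=-s_i+\beta\nu_i-\mu_ig(x_i)+\nu_i^2-s_i^2,\\
\dot\nu_i&=-\nu_i-\beta s_i-2s_i\nu_i-\big(M(\lambda_1\theta+\lambda_2\nu)\big)_i .
\end{aligned}
\end{equation}
Let $w_i=(d_i^{-1}+d_{i^-}^{-1})/S$ with $S=2\sum_ld_l^{-1}$. Define $\langle y,z\rangle=\sum_iw_iy_iz_i$, extended bilinearly to complex vectors, and let $\|\cdot\|$ be the associated norm on $\mathbb R^N$. Then $\|\one\|=1$ and
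\[
\langle y,Mz\rangle=S^{-1}\sum_id_i^{-1}(y_{i^+}-y_i)(z_{i^+}-z_i).
\]
Thus $M$ is self-adjoint, with kernel $\mathbb R\one$ and eigenvalues $0=\eta_1<\eta_2\le\dots\le\eta_N\le2$; compare \cite[Lemma 5]{WXC}. For even $N$, multiplication by the vector $((-1)^i)$ exchanges the eigenspaces of $\eta$ and $2-\eta$, so $\eta_N=2$ is simple.

With $G(x)=\int_0^xg$, define
\[
V=\tfrac12\|s\|^2+\tfrac12\|\nu\|^2+\sum_iw_i\mu_iG(x_i)+\tfrac12\lambda_1\langle\theta,M\theta\rangle .
\]
The terms containing $\beta$ are gyroscopic and cancel in $\dot V$, leaving
\begin{equation}\label{eq:V}
\dot V=-\sum_iw_i(1+s_i)(s_i^2+\nu_i^2)-\lambda_2\langle\nu,M\nu\rangle .
\end{equation}

\begin{theorem}\label{th:inner}
For every admissible formation and all $\mu,\lambda_1,\lambda_2>0$ and $\sigma\in\mathbb R$, the state $Z=0$ is locally exponentially stable and attracts every state with $V<\frac12\min_iw_i$. In particular, $r^*\ge c\Lambda^{-1/2}$ for $\Lambda\ge1$, where $c>0$ depends only on $\sigma$, the radii and the spacings.
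\end{theorem}

\begin{proof}
The quadratic part of $V$ is positive definite, and its derivative along the linearized system is at most $-\|s\|^2-\|\nu\|^2$. By LaSalle's principle, the linearization is Hurwitz.

Suppose that $\zeta^2:=2V(0)/\min_iw_i<1$. Since $V\le V(0)$ implies $|s_i|\le\zeta$, (\ref{eq:V}) gives $\dot V\le-(1-\zeta)(\|s\|^2+\|\nu\|^2)$ throughout. Hence the solution is global, $s,\nu,M\theta,G(x)$ are bounded, and $s,\nu\in L^2$.

As $G(x_i)$ is bounded, $x_i$ can be unbounded above only if $\sigma<-1$, and below only if $\sigma>0$. In these directions $g$ and its derivative tend to zero. So $s$ and $\nu$ have bounded first and second derivatives, and Barbalat's lemma gives $s,\nu,\dot s,\dot\nu\to0$. By (\ref{eq:sys}), $M\theta\to0$ and $g(x_i)\to0$. Each $x_i$ therefore tends to $0$ or to the one infinity allowed by $\sigma$.

Integrate the first line of (\ref{eq:sys}) and the weighted mean of the second. Since the differences $\theta_i-\theta_l$ are bounded, we obtain
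\[
x_i+\beta^2\langle\one,x\rangle+\mu_i\int_0^tg(x_i)\,dt=O(1).
\]
If $x_i\to+\infty$, the other two terms are bounded below, which is a contradiction. The case $x_i\to-\infty$ is symmetric. Hence $Z\to0$. The last claim follows from $V=O(\Lambda|Z|^2)$ for $|Z|\le1$.
\end{proof}

\subsection{Analysis of resonance}

Assume from now on that the $\mu_i$ are equal, which holds if $\sigma=-1$ or if the radii are equal. Fix $\lambda_2>0$. For $K\in(1,4)$, $k>0$ and small $\eps>0$, choose
\begin{equation}\label{eq:par}
\mu_i=K/\eps^2,\qquad \lambda_1=k/\eps^2,\qquad \beta=b/\eps,\qquad b=\sqrt{4-K}.
\end{equation}
Let a prime denote differentiation in $\tau=t/\eps$, and put $q=K(\sigma+\frac12)$. Then (\ref{eq:sys}) becomes
\begin{equation}\label{eq:fast}
\begin{aligned}
x''+Kx-b\theta'&=\theta'^2-x'^2-qx^2+O(x^3)-\eps x',\\
\theta''+kM\theta+bx'&=-2x'\theta'-\eps(I+\lambda_2M)\theta' .
\end{aligned}
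\end{equation}
We call the terms containing $\eps$ the \emph{damping}. The left-hand sides define a linear system that is skew-adjoint for the squared norm
\begin{equation}\label{eq:norm}
K\|x\|^2+\|x'\|^2+k\langle\theta,M\theta\rangle+\|\theta'\|^2 .
\end{equation}
Fix an orthonormal eigenbasis of $M$. A basis vector $\phi$ with eigenvalue $\eta$ gives the modes $x=\phi e^{\jj\omega\tau}$, $\theta'=m_\omega x$, where
\begin{equation}\label{eq:disp}
m_\omega=\frac{K-\omega^2}{b},\qquad k\eta=\frac{\omega^2(4-\omega^2)}{K-\omega^2}.
\end{equation}
For $\eta=0$ the frequencies are $0$ and $\pm2$. For $\eta>0$ they are $\pm\omega_-(\eta)$ and $\pm\omega_+(\eta)$, where $0<\omega_-<\sqrt K<2<\omega_+$ and both are strictly increasing in $\eta$.

We use the amplitudes of these orthogonal modes as coordinates. The frequency of a monomial is the sum of the frequencies of its factors. A monomial is \emph{resonant} if it has the frequency of the coordinate in whose equation it occurs. The resonant part of the damping multiplies a coordinate of frequency $\omega$ by $-\eps\gamma_\omega$, where
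\[
\gamma_\omega=\big(\omega^2+(1+\lambda_2\eta)m_\omega^2\big)/n_\omega>0
\]
and $n_\omega$ is the squared Hermitian norm (\ref{eq:norm}) of the mode.

Let $k_0=3/((K-1)\eta_N)$ and $m=m_1$. For $k=k_0$ we have $\omega_-(\eta_N)=1$. The modes of frequencies $\pm1,\pm2$ then contribute $A+B\one+\cc$ to $x$. Here $B\in\mathbb C$ has frequency $2$, while $A$ has frequency $1$ and lies in the complexification of $\mathcal E=\ker(M-\eta_NI)$.

\begin{lemma}\label{le:coef}
For $k=k_0$, the resonant quadratic terms in $A,B$ alone are $\jj\kappa_1\bar AB$ in the equation of $A$ and $-\jj\kappa_2\langle A,A\rangle$ in the equation of $B$, where
\[
\kappa_1=\frac{2+q-2m^2}{K+m^2},\qquad \kappa_2=\frac{m^2+2-K-q}{4},\qquad m^2=\frac{(K-1)^2}{4-K}.
\]
\end{lemma}

\begin{proof}
The velocity components $(x',\theta')$ of the two modes are $(\jj,m)$ and $(2\jj,-b)$, and $n_1=2(K+m^2)$, $n_2=8$. In the quadratic force $(\theta'^2-x'^2-qx^2,\,-2x'\theta')$, the terms of frequencies $1$ and $2$ are
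\[
\big(-2mb-4-2q,\ -2\jj(b+2m)\big)\bar AB\qquad\text{and}\qquad (m^2+1-q,\ -2\jj m)A^2 .
\]
Project orthogonally onto the respective modes and use $mb=K-1$.
\end{proof}

\begin{lemma}\label{le:K}
If $\sigma>-5/2$, there is $K\in(1,4)$ such that, for $k=k_0$,

i) $\kappa_1\kappa_2>0$;

ii) any two frequencies that differ by $1$ or $2$ both belong to $\{0,\pm1,\pm2\}$.
\end{lemma}

\begin{proof}
As $K\downarrow1$, we have $\kappa_1\to\sigma+\frac52$ and $4\kappa_2\to\frac12-\sigma$. So i) holds on an interval if $\sigma<\frac12$. If $\sigma\ge\frac12$, then $\kappa_1$ is positive at $K=\frac52$ and negative near $K=4$. At its largest zero, $4\kappa_2=4-K-m^2<0$. Both coefficients are thus negative on an interval to the right of that zero.

A violation of ii) is one of finitely many analytic equations in $K$, so it suffices to show that none is an identity. As $K\downarrow1$, we have $k_0\to\infty$, $\omega_+(\eta)\sim\sqrt{k_0\eta}$ and $\omega_-(\eta)\to1$. A difference involving some $\omega_+$ is therefore identically zero or unbounded. The other frequencies outside $\{0,\pm1,\pm2\}$ lie in $(-1,1)\setminus\{0\}$. For them a violation means $\omega_-(\eta)+\omega_-(\tilde\eta)=1$, which fails near $K=1$.
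\end{proof}

To pass from resonant terms to exact solutions, we use two classical results. The first is the averaging theorem \cite[Ch.~4]{SVM}: for a smooth field $F(W,\tau)$ quasi-periodic in $\tau$, solutions of $W'=\eps F(W,\tau)$ differ by $o(1)$ from bounded solutions of the time-averaged equation on $0\le\tau\le1/\eps$. The second is the persistence theorem \cite{Fen}, \cite[Theorem 4.1]{HPS}: if a diffeomorphism is normally hyperbolic at a compact invariant manifold, then every $C^1$-close diffeomorphism is normally hyperbolic at a $C^1$-close invariant manifold, and the local stable manifolds are also $C^1$-close.

\begin{lemma}\label{le:avg}
Consider a smooth system
\[
W'=L_\eps W+\eps\big(F(W)+o(1)\big),
\]
where $L_\eps\to L_0$ are diagonal with imaginary entries, $F$ is polynomial, and $o(1)$ holds in $C^1$ on bounded sets. Let $\bar F$ consist of the monomials of $F$ that are resonant for $L_0$, and assume that they are resonant for every $L_\eps$. Let $\mathcal S\not\ni0$ be a compact manifold of equilibria of $\dot W=\bar F(W)$, invariant under all $e^{\tau L_\eps}$, on which $D\bar F$ has exactly $\dim\mathcal S$ eigenvalues on the imaginary axis. Then the following hold for small $\eps$.

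i) A curve that crosses the stable manifold of $\mathcal S$ transversally contains an initial state whose solution is bounded for $\tau\ge0$, uniformly in $\eps$, and does not tend to $0$.

ii) If $\mathcal S$ is a circle on which $L_0W\ne0$, and the other eigenvalues have negative real parts, then there is an orbitally exponentially stable periodic solution near $\mathcal S$.
\end{lemma}

\begin{proof}
It suffices to argue along sequences $\eps\to0$ on which $e^{L_\eps/\eps}$ converges to some isometry $U$. Let $\Phi$ be the time-one map of $\bar F$. Apply averaging to $e^{-\tau L_\eps}W$ and to its variational equation. The nonresonant frequencies stay away from zero, and the $o(1)$ term is controlled by Gronwall's inequality. Hence the time-$1/\eps$ map $\Psi_\eps$ tends to $U\Phi$ in $C^1$ on compact subsets of the domain of $\Phi$.

Since $U$ commutes with $\Phi$ and preserves $\mathcal S$, the map $U\Phi$ is normally hyperbolic at $\mathcal S$ and has the same stable manifold as $\Phi$. So $\Psi_\eps$ has an invariant manifold $\mathcal S_\eps$ near $\mathcal S$.

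In case i), a fixed iterate of the curve crosses the local stable manifold transversally, and this crossing persists. The resulting solution follows the averaged one, up to isometries, for a fixed number of iterates, and then stays near $\mathcal S$ forever.

In case ii), the circle $\mathcal S_\eps$ attracts a neighborhood exponentially, so it contains every compact $\Psi_\eps$-invariant set in that neighborhood. The flow commutes with $\Psi_\eps$ and therefore preserves $\mathcal S_\eps$. This circle contains no equilibrium, so it is a periodic orbit.
\end{proof}

\subsection{Sharpness of the attraction radius}

\begin{theorem}\label{th:sharp}
Fix $N\ge2$, the spacings, the radii and $\lambda_2>0$. Suppose that $\sigma=-1$, or that $\sigma>-5/2$ and the radii are equal. There are constants $c_1,c_2>0$ such that, for every sufficiently large $\mu$ and for
\[
\lambda_1=c_1\mu,\qquad 2\Omega-1=c_2\sqrt\mu,
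\]
some solution with $x(0)=s(0)=\nu(0)=0$ satisfies $\sup_{t\ge0}|Z(t)|=O(\mu^{-1/2})$ and does not tend to $0$. Hence $r^*$ has exact order $\Lambda^{-1/2}$ for these parameters.
\end{theorem}

\begin{proof}
Take $K$ from Lemma \ref{le:K} and $k=k_0$ in (\ref{eq:par}). Write the state of (\ref{eq:fast}) as $\eps W$. This gives the form required by Lemma \ref{le:avg}, with constant $L_\eps$ and with $F$ consisting of the quadratic terms and the damping.

The quadratic part of the equation of the zero-frequency coordinate is a multiple of $\langle x',\theta'\rangle$. It has no resonant part, because $\theta'=m_\omega x$ at each frequency, with $m_\omega$ real and even in $\omega$. By Lemma \ref{le:K} ii), no resonant monomial couples $A$ or $B$ to any other coordinate of nonzero frequency. The subspace of $(A,B)$ is therefore invariant under $\bar F$. At its points $D\bar F$ is block triangular, and the other coordinates contribute the eigenvalues $-\gamma_\omega$.

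Multiply $A$ by $(\kappa_1\kappa_2/(\gamma_1\gamma_2))^{1/2}$ and $B$ by $\jj\kappa_1/\gamma_1$. By Lemma \ref{le:coef}, the averaged system on this subspace becomes
\begin{equation}\label{eq:triad}
\dot A=\gamma_1(\bar AB-A),\qquad \dot B=\gamma_2(\langle A,A\rangle-B).
\end{equation}
It has the compact manifold of equilibria
\[
\mathcal S=\{(e^{\jj\varphi}\phi,\ e^{2\jj\varphi}):\ \varphi\in\mathbb R,\ \phi\in\mathcal E,\ \|\phi\|=1\},
\]
whose dimension is $\dim\mathcal E$. By symmetry we may linearize at $\varphi=0$. Each direction of $\mathcal E$ orthogonal to $\phi$ gives the eigenvalues $0$ and $-2\gamma_1$. The real and imaginary parts of the remaining variables give
\[
\begin{bmatrix}0&\gamma_1\\2\gamma_2&-\gamma_2\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}-2\gamma_1&\gamma_1\\2\gamma_2&-\gamma_2\end{bmatrix}.
\]
The first matrix has negative determinant, and the second has eigenvalues $0$ and $-2\gamma_1-\gamma_2$. So $\mathcal S$ satisfies the hypotheses of Lemma \ref{le:avg}, and its stable manifold has codimension one.

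Now consider the ray of states with $x=x'=\theta'=0$ and $\theta$ a positive multiple of a unit vector $\phi\in\mathcal E$. On this ray, $B=0$ and $A=ae^{\jj\varphi}\phi$, where $\varphi$ is fixed and $a$ runs through $(0,\infty)$. The only other nonzero coordinates have the extreme frequencies $\pm\omega_+(\eta_N)$. They generate no resonant quadratic term, so under $\bar F$ they decay independently. Writing $B=pe^{2\jj\varphi}$, we are left with the real system
\[
\dot a=\gamma_1a(p-1),\qquad \dot p=\gamma_2(a^2-p).
\]
One stable branch of the saddle $(1,1)$ lies in $\{a>1,\ p<1\}$. Follow it backward in time. Then $a$ increases, $p$ decreases at an increasing rate, and $a$ grows at most exponentially while $p\ge0$. The branch thus reaches $p=0$ at a finite point. It does so transversally, since $\dot p=\gamma_2a^2>0$ there.

At this point, the tangent vector of the ray grows exponentially under the linearized flow. Hence the ray crosses the stable manifold of $\mathcal S$ transversally. Lemma \ref{le:avg} i) gives a nonconvergent solution starting on the ray with $|Z|=O(\eps)$. The matching lower bound on $r^*$ is Theorem \ref{th:inner}.
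\end{proof}

\subsection{Attracting oscillations}

The motion in Theorem \ref{th:sharp} is of saddle type. Near a zero of $\kappa_1$, cubic terms can stop the resonant growth and produce an attractor.

\begin{theorem}\label{th:attr}
Let $\sigma=-1$ and let $N$ be even. Fix any spacings, any radii and $\lambda_2>0$. For every sufficiently large $\mu$ there are
\[
\lambda_1=(\tfrac34+o(1))\mu,\qquad \Omega=(\tfrac12+o(1))\sqrt\mu
\]
for which (\ref{eq:sys}) has a nonconstant, orbitally exponentially stable periodic solution with $|Z|=O(\mu^{-1/4})$.
\end{theorem}

\begin{proof}
Here $\mathcal E$ is spanned by $\phi=((-1)^i)$, and we regard $A$ as a scalar. The function $\kappa_1(K)$ has a simple zero at $K=2$, where
\[
b^2=2,\qquad k_0=\tfrac32,\qquad \kappa_2=\tfrac38,\qquad \gamma_2=\tfrac34,\qquad \omega_+(2)=\sqrt6 .
\]
Let $\kappa>0$ and $\Delta\in\mathbb R$ be constants to be chosen, and put $\eps=\delta^4$. Choose $K=2+O(\delta^2)$ with $\kappa_1(K)=\kappa\delta^2$, and then $k=k_0+O(\eps)$ with $\omega_-(2)=1+\eps\Delta$. As $\delta\to0$, the gain $\mu=K/\eps^2$ takes all large values.

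\emph{Step 1: coordinates.} Let $C=(C_l)$ collect the coordinates of positive frequency other than $A$ and $B$. As the zero-frequency coordinate we take
\[
H=\langle e^{2x},\one+2\theta'/b\rangle-1,
\]
whose linear part is nonzero on the zero mode and vanishes on all the others. By (\ref{eq:fast}),
\begin{equation}\label{eq:H}
H'=-\tfrac2b\langle e^{2x},M(k\theta+\eps\lambda_2\theta')\rangle+\eps\big(\langle e^{2x},\one\rangle-1-H\big).
\end{equation}
The system has three structural properties.
\begin{itemize}
\item[(P1)] The set $A=C=0$ of \emph{uniform} states is invariant, and the linearization along it decouples over the eigenvectors of $M$.
\item[(P2)] Without damping, $H'$ is at least quadratic in $(A,C)$, by (\ref{eq:H}).
\item[(P3)] Without damping, all Taylor coefficients are purely imaginary. Indeed, the map $(x,x',\theta,\theta')\mapsto(x,-x',-\theta,\theta')$ reverses time and conjugates each coordinate.
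\end{itemize}
We remove from the undamped field all monomials of degrees two and three that are nonresonant at $(K,k)=(2,\frac32)$. As usual in normal form theory, each is removed by adding a multiple of the same monomial to the corresponding coordinate. By (P3) these multiples are real. The substitution is smooth in $(K,k)$ and preserves (P1)--(P3).

\emph{Step 2: the surviving terms.} Give $B,A,H,C,\eps$ the weights $2,3,4,\frac92,4$, and divide each coordinate by $\delta$ raised to its weight. A term becomes $o(\eps)$ if its weight exceeds that of its equation's coordinate by more than $4$. By (P1) and (P2), this disposes of all undamped terms of degree at least four.

At $(K,k)=(2,\frac32)$, the frequencies of $C$ lie in $(0,1)\cup(2,\sqrt6]$ and are not integers. The remaining resonant monomials are therefore
\[
\bar AB,\ |B|^2A,\ HA\ \text{ in }A';\qquad A^2,\ |B|^2B,\ HB\ \text{ in }B';\qquad |A|^2,\ A^2\bar B,\ \bar A^2B\ \text{ in }H'.
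\]
The coefficient of $\bar AB$ is $\jj\kappa\delta^2+O(\eps)$. That of $|A|^2$ vanishes by (P3), since $H$ is real.

In $C_l'$ the candidates are $CB$, $CB^2$, $CH$ and $CA$, up to conjugation of factors. By (P1), the first three link only coordinates belonging to one eigenvector. None of the numbers $2\omega_\pm$, $\omega_+\pm\omega_-$ equals $2$ or $4$, because of the ranges above and because
\[
(\omega_+\pm\omega_-)^2=4+k\eta\pm\sqrt{8k\eta},\qquad 0<k\eta\le3 .
\]
So of these only $|B|^2C_l$ and $HC_l$ are resonant. A term $CA$ links eigenvalues $\eta$ and $2-\eta$ in $(0,2)$, and could be resonant only if $\omega_-(\eta)+\omega_-(2-\eta)=1$. This is impossible, since (\ref{eq:disp}) gives $\omega_-(\eta)>\eta/2$ for $0<\eta<2$.

By (P1), the only damping terms that exceed order $\eps$ after scaling are $\eps B,\eps\bar B$ in $H'$ and $\eps A,\eps\bar A$ in $C'$. They are nonresonant. We remove them by adding $O(\eps)$ multiples of $B,\bar B$ to $H$ and of $A,\bar A$ to $C$, which creates only negligible terms. The scaled system now has the form in Lemma \ref{le:avg}.

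\emph{Step 3: the coefficients.} These may be computed at $(K,k)=(2,\frac32)$, before scaling. On an undamped uniform solution $H$ is constant, and $\varrho=e^x=1+y$ satisfies $\varrho''=\frac12(1+H)^2\varrho^{-3}-\frac52\varrho+2$. Thus
\[
y''+4y=3y^2-5y^3+H(1-3y)+\cdots .
\]
Shift time so that $B$ is real, and put $J=B^2$. To weight four, $y$ has mean $\frac32J+\frac14H$ and second harmonic $-\frac14B^2$. Balancing the first harmonic gives the frequency
\begin{equation}\label{eq:f2}
2+\tfrac{15}8J+\tfrac38H .
\end{equation}
The mean of the damping term $\varrho^2-1-H$ in (\ref{eq:H}) is $5J-\frac12H$.

A variation $(\chi\phi,\frac b2\vartheta\phi)$ of $(x,\theta)$ along this solution satisfies
\begin{equation}\label{eq:var}
\chi''+2\frac{\varrho'}{\varrho}\chi'+\frac{2\chi}{\varrho}-v\vartheta'=0,\qquad
\vartheta''+2\frac{\varrho'}{\varrho}\vartheta'+2v\chi'+3\vartheta=0,
\end{equation}
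where $v=(1+H)/\varrho^2$. Let $2\xi$ be the phase of the uniform solution. To weight four, apart from harmonics $e^{\pm4\jj\xi}$ that play no role below,
\[
\varrho'/\varrho=-4B\sin2\xi,\qquad 1/\varrho=1-2B\cos2\xi+\tfrac12J-\tfrac14H,\qquad v=1-4B\cos2\xi+3J+\tfrac12H .
\]
Multiply the second equation of (\ref{eq:var}) by $\jj$. The unperturbed system then acts on the $n$th harmonic of $(\chi,\jj\vartheta)$ by
\[
T_n=\begin{bmatrix}2-n^2&-n\\-2n&3-n^2\end{bmatrix}.
\]
The matrix $T_1$ has right null vector $(1,1)$ and left null vector $(2,1)$. Start from the first harmonic $(1,1)$. At order $B$, the residuals in harmonics $3$ and $-1$ are $B(-4,0)$ and $B(4,8)$. They are cancelled by the corrections $B(-1,1)$ and $B(-4,0)$, respectively. With a frequency shift $\varpi$, the residual of weight four in the first harmonic is
\[
\varpi(-3,-4)+J(-14,10)+H(-1,-1).
\]
Its product with $(2,1)$ must vanish. Hence the frequency of $A$ is
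\begin{equation}\label{eq:f1}
1-\tfrac95J-\tfrac3{10}H .
\end{equation}
To first order in $B$, the corresponding real solutions are
\[
\chi=(A-4\bar AB)e^{\jj\xi}-ABe^{3\jj\xi}+\cc,\qquad \vartheta=-\jj Ae^{\jj\xi}-\jj ABe^{3\jj\xi}+\cc
\]
The undamped part of (\ref{eq:H}) that is quadratic in the variation equals $-6\varrho^2\chi\vartheta$. The means of $\chi\vartheta$ and $2y\chi\vartheta$ are $-8\operatorname{Im}(A^2\bar B)$ and $4\operatorname{Im}(A^2\bar B)$. So the resonant term in $H'$ is $24\operatorname{Im}(A^2\bar B)$. Neither this value nor (\ref{eq:f1}) changes if a null vector of $T_{-1}$ is added to the correction.

Collecting these results, we obtain the averaged system
\begin{equation}\label{eq:nf}
\begin{aligned}
\dot A&=-\gamma_1A+\jj\big(\Delta-\tfrac95|B|^2-\tfrac3{10}H\big)A+\jj\kappa\bar AB,\\
\dot B&=-\tfrac34B+\jj\big(\tfrac{15}8|B|^2+\tfrac38H\big)B-\tfrac38\jj A^2,\\
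\dot H&=-\tfrac12H+5|B|^2+24\operatorname{Im}(A^2\bar B),\\
\dot C_l&=\big(-\gamma_{\omega_l}+\jj\ell_l(|B|^2,H)\big)C_l ,
\end{aligned}
\end{equation}
where $\omega_l$ is the frequency of $C_l$ and the linear forms $\ell_l$ are real by (P3).

\emph{Step 4: a stable solution.} Write $A=ae^{\jj\varphi}$, $\jj B=pe^{\jj(2\varphi+\psi)}$ and $h=H-32p^2$. Then (\ref{eq:nf}) gives
\begin{align*}
\dot a&=a(\kappa p\cos\psi-\gamma_1),\qquad \dot p=\tfrac38a^2\cos\psi-\tfrac34p,\qquad \dot h=37p^2-\tfrac12h,\\
\dot\psi&=\tfrac{1467}{40}p^2+\tfrac{39}{40}h-2\Delta-\big(2\kappa p+\tfrac{3a^2}{8p}\big)\sin\psi .
\end{align*}
Given $P>0$, set $\kappa=\sqrt2\gamma_1/P$. For one value of $\Delta$, the point
\[
p=P,\qquad a^2=2\sqrt2P,\qquad h=74P^2,\qquad \psi=\pi/4
\]
is an equilibrium. Its Jacobian in the variables $(\ln a,\ln p,\ln h,\psi)$ is
\[
\begin{bmatrix}
0&\gamma_1&0&-\gamma_1\\[2pt]
\frac32&-\frac34&0&-\frac34\\[2pt]
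0&1&-\frac12&0\\[2pt]
-\frac32&\frac34-2\gamma_1+\frac{1467}{20}P^2&\frac{1443}{20}P^2&-2\gamma_1-\frac34
\end{bmatrix}.
\]
The trace is $-2\gamma_1-2$, and the characteristic polynomial is
\[
D(z)+\tfrac{4401}{80}P^2(z+2\gamma_1)(z+z_0),\qquad z_0=\tfrac12+\tfrac{1443}{1467}<\tfrac32,
\]
where $D$ is a monic quartic independent of $P$. As $P\to\infty$, two roots tend to $-2\gamma_1$ and $-z_0$. The sum of the other two tends to $z_0-2<0$, and their product tends to $+\infty$. The Jacobian is therefore Hurwitz for large $P$. Fix such a $P$, and with it $\kappa$ and $\Delta$.

Together with $C=0$, this equilibrium gives an attracting circle of (\ref{eq:nf}) on which $\dot\varphi$ is constant. Take $1+\eps\dot\varphi$ and $2+2\eps\dot\varphi$ as the frequencies of $A$ and $B$ in $L_\eps$. This preserves the resonances and turns the circle into a set of equilibria. Lemma \ref{le:avg} ii) now gives a stable periodic solution of size $O(\delta^2)=O(\mu^{-1/4})$. The values of $\lambda_1$ and $\Omega$ follow from (\ref{eq:par}).
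\end{proof}

An exponentially stable periodic orbit survives small changes of the vector field. The failure in Theorem \ref{th:attr} thus occurs on an open set of parameters and initial states.

\subsection{Fixed angular velocity}

In the last two theorems $\Omega$ grows with the gains. We now fix the whole formation.

\begin{theorem}\label{th:fixed}
Let $\sigma=-1$, and fix an admissible formation and $\lambda_2>0$.

i) If $|2\Omega-1|<2\sqrt2$, then $r^*\ge c\mu^{1/4}\Lambda^{-1/2}$ for all $\mu\ge1$ and $\lambda_1>0$, where $c>0$ depends only on the formation.

ii) If $N$ is even, then for every sufficiently large $\mu$ there is $\lambda_1=\frac12\mu+O(\sqrt\mu)$ for which (\ref{eq:sys}) has a nonconstant periodic solution with $|Z|=O(\mu^{-1/4})$. Along it, each agent has mean angular velocity $\frac12+O(\mu^{-1/2})$.

\noindent Under both hypotheses, $\inf_{0<\lambda_1\le\mu}r^*$ has exact order $\mu^{-1/4}$ as $\mu\to\infty$.
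\end{theorem}

\begin{proof}
With $y=e^x-\one$, the radial equation is
\[
\ddot y_i+\dot y_i+\mu y_i=(1+y_i)(\nu_i^2+\beta\nu_i).
\]

i) Let $V_1=\|\dot y\|^2+\mu\|y\|^2+\frac12\|\nu\|^2+\frac12\lambda_1\langle\theta,M\theta\rangle$. Since $s_i=\dot y_i/(1+y_i)$, the terms $\dot y_i\nu_i^2$ cancel in $\dot V_1$ to leading order. For $|y_i|\le\frac12$,
\[
\dot V_1\le\sum_iw_i\Big[-2\dot y_i^2+\beta\dot y_i\nu_i-\nu_i^2+O\big(|y_i|\,|\dot y_i\nu_i|+|y_i\dot y_i|\,\nu_i^2\big)\Big],
\]
where the implied constant depends only on $\beta$. The quadratic form is negative definite because $\beta^2<8$. On the set $V_1\le c_0\sqrt\mu$, both $y_i^2$ and $|y_i\dot y_i|$ are at most $c_0/w_i$. For small $c_0$, independent of the gains, the error terms are therefore absorbed. This compact set is then positively invariant, and LaSalle's principle shows that it is attracted to $0$. The bound on $r^*$ follows from $V_1=O(\Lambda|Z|^2)$ for $|Z|\le1$.

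ii) The states in which all even agents have the same errors (subscript $+$) and all odd agents have the same errors (subscript $-$) form an invariant set. Put $\delta=\mu^{-1/4}$, $\tau=t/\delta^2$, $v_\pm=\delta^2(\nu_\pm+\beta/2)$ and $\vartheta=(\theta_+-\theta_-)/2$. Write $2\lambda_1/\mu=1+\delta^2\Delta$. On the invariant set, $\vartheta'=(v_+-v_-)/2$ and
\begin{align*}
y_\pm''+\delta^2y_\pm'+y_\pm&=(1+y_\pm)\big(v_\pm^2-\tfrac14\delta^4\beta^2\big),\\
v_\pm'+\delta^2v_\pm+\frac{2v_\pm y_\pm'}{1+y_\pm}&=\tfrac12\delta^4\beta\mp\big((1+\delta^2\Delta)\vartheta+2\delta^2\lambda_2\vartheta'\big).
\end{align*}
Substitute $y_\pm=\delta Y\pm\delta^3X$, $\vartheta=\delta\Theta$ and $v_\pm=\pm\delta\Theta'+\delta^4U$. With $\gamma=1+2\lambda_2$, we obtain a system that is smooth in $\delta$:
\begin{equation}\label{eq:LS}
\begin{aligned}
Y''+Y&=\delta\Theta'^2+\delta^2(Y\Theta'^2-Y')+O(\delta^3),\\
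\Theta''+\Theta&=-2\delta\Theta'Y'+\delta^2(2\Theta'YY'-\gamma\Theta'-\Delta\Theta)+O(\delta^3),\\
X''+X&=\delta^2(X\Theta'^2+2U\Theta'-X')+O(\delta^3),\\
U'&=\tfrac12\beta-2\Theta'X'+O(\delta).
\end{aligned}
\end{equation}
We use a Lyapunov--Schmidt reduction to find solutions that are $2\pi$-periodic in $\xi=(1+\delta^2\varpi)\tau$. In this proof, $A,B,C$ denote the coefficients of $e^{\jj\xi}$ in $Y,\Theta,X$, with $B>0$, and $U_0$ is the mean of $U$.

First set aside the harmonics $\pm1$ of the first three equations and the mean of the fourth. At $\delta=0$, the derivative of the remaining equations with respect to the remaining harmonics is triangular and invertible from $C^2\times C^2\times C^2\times C^1$ to continuous functions. The implicit function theorem solves these equations smoothly in $(A,B,C,U_0,\varpi,\Delta,\delta)$, and gives
\begin{align*}
Y&=(Ae^{\jj\xi}+\cc)+\delta B^2\big(2+\tfrac23\cos2\xi\big)+O(\delta^2),\\
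\Theta&=2B\cos\xi+\delta\big(\text{const}-\tfrac23(ABe^{2\jj\xi}+\cc)\big)+O(\delta^2),\\
X&=(Ce^{\jj\xi}+\cc)+O(\delta^2),\qquad U=U_0+(-\jj BCe^{2\jj\xi}+\cc)+O(\delta).
\end{align*}
The terms of order $\delta$ in the first three equations of (\ref{eq:LS}) have only even harmonics, so the three first-harmonic equations are divisible by $\delta^2$. After this division, the equations set aside reduce at $\delta=0$ to
\begin{align*}
(2\varpi-\jj-\tfrac23B^2)A-B^2\bar A&=0,\\
\big(2\varpi-\Delta-\jj\gamma-\tfrac43B^2+\tfrac83|A|^2+2A^2\big)B&=0,\\
(2\varpi-\jj)C-B^2\bar C+2\jj BU_0&=0,\\
\tfrac12\beta-4B\operatorname{Re}C&=0 .
\end{align*}
Restrict to $A=ae^{\jj\pi/4}$ with $a>0$, and divide the first two equations by $A$ and $B$. The seven real equations then determine the seven real unknowns one after another:
\[
B=1,\qquad \varpi=\tfrac13,\qquad a^2=\tfrac\gamma2,\qquad \Delta=\tfrac{4\gamma-2}3,\qquad \operatorname{Re}C=\tfrac\beta8,
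\]
followed by $\operatorname{Im}C$ and $U_0$ from the real and imaginary parts of the third equation. In this order the Jacobian is triangular with nonzero diagonal, so the solution continues to small $\delta>0$.

The resulting periodic solution has $|Z|=O(\delta)$. Finally, $\dot\alpha_\pm=\frac12+\delta^{-2}v_\pm$ has mean $\frac12+\delta^2U_0$.
\end{proof}

\section{Examples}\label{se:ex}

The simulations in \cite{W18} use $N=6$, $\sigma=-1$ and $\lambda_2=1$. The three formations are a circle with $\Omega=-0.2$, two concentric circles with $\Omega=1$, and a right triangle with $\Omega=0$.

All three satisfy both hypotheses of Theorem \ref{th:fixed}. For large $\mu$ and a suitable $\lambda_1=\frac12\mu+(\frac53+o(1))\sqrt\mu$, each admits a persistent oscillation. To leading order, its amplitude is $4\mu^{-1/4}$ in the spacings and $\sqrt6\,\mu^{-1/4}$ in the relative radii. Along this motion, the first formation turns on average in the wrong direction. The third, which should stand still, turns at a mean rate close to $\frac12$.

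For Theorem \ref{th:sharp}, take the equal spacings of the first two examples and $K=\frac74$. Then $\kappa_1=\frac5{16}$ and $\kappa_2=\frac{11}{32}$. The positive frequencies other than $1$ and $2$ are approximately $0.615$, $0.924$, $2.150$, $2.479$ and $2.646$, so both conditions of Lemma \ref{le:K} hold. The parameters are $\lambda_1=\frac87\mu$ and $2\Omega-1=3\sqrt{\mu/7}$. Start the agents with exact radii and velocities, and with alternating spacing errors $\pm e$. By Theorem \ref{th:inner}, they converge whenever $|e|<(3\lambda_1)^{-1/2}$. By the proof of Theorem \ref{th:sharp}, for large $\mu$ they fail to converge for some $e=O(\lambda_1^{-1/2})$.

These constructions are asymptotic, and we give no explicit threshold for $\mu$. They do not assert a failure at the gains $\mu=\lambda_1=1$ simulated in \cite{W18}.

\section{Conclusions}\label{se:con}

The limit-cycle-based controller stabilizes every admissible formation locally, but raising its position gains can shrink the attraction radius to zero. Under the hypotheses of Theorem \ref{th:sharp}, the worst-case order is exactly $\Lambda^{-1/2}$. For a fixed formation under the hypotheses of Theorem \ref{th:fixed}, with $\lambda_1\le\mu$, it is exactly $\Lambda^{-1/4}$. For $\sigma=-1$, even $N$ and fast rotation, a second attractor can lie arbitrarily close to the desired pattern. It remains open whether such small attractors exist at a fixed $\Omega$, and which exponents hold for $\sigma\le-5/2$ or, at fixed $\Omega$, for odd $N$.

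\end{document}
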